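\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\as}{\operatorname{as}}
\title{Affine Surface Area Determines the Sharp Asymptotics of Shallow ReLU Approximation under Weighted Coefficient Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For the weighted variation classes of Yang and Shi, one curved boundary patch already gives a convex body $K\subset\R^d$ the same shallow ReLU approximation exponent as the ball. We ask which domain is then the hardest. For subcritical weights at which the boundary lowers the classical exponent, we prove that the worst-case $L^q$ error of compression to $n$ neurons is $(c\,\Omega(K)^\beta+o(1))n^{-r}$. Here $\Omega(K)$ is the normalized affine surface area, $\beta$ and $r$ are explicit, and $c>0$ does not depend on $K$. The same law holds for approximation by arbitrary neurons under any fixed weighted budget at least that of the target. It applies to every convex body in a range of $q$ containing $[1,2]$, and to planar bodies and positively curved $C^2$ bodies for all finite $q$. Consequently, ellipsoids are the unique asymptotically hardest domains. We also show that worst-case networks distribute their coefficients according to affine surface area. The main new tool is a localization principle which removes neurons with large activation regions at asymptotically no cost.
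\end{abstract}

\noindent\textbf{Keywords:} Neural networks; Sharp asymptotics; Variation spaces; Affine surface area.

\noindent\textbf{MSC codes:} 41A25, 41A44, 52A20, 68T07.

\section{Introduction}

\subsection{Approximation Rates for Shallow Networks}

A shallow ReLU network of width $n$ is a function $\sum_{j=1}^n a_j(\xi_j\cdot x-t_j)_+$ with $|\xi_j|=1$. Let $K\subset\R^d$, $d\ge2$, be a convex body. A standard class of targets on $K$ is the variation unit ball. It is the closure of the networks, of any width, whose hyperplanes meet $K$ and whose coefficients satisfy $\sum|a_j|\le1$.

Sampling approximates these targets in $L^2$ at the rate $n^{-1/2}$ \cite{Barron}. Successive improvements \cite{Makovoz,Bach,SX,Siegel} led to the optimal exponent
\[
 \alpha=\frac{d+3}{2d},
\]
which is the same for all domains.

\subsection{Weighted Constraints and Boundary Curvature}

DeVore, Nowak, Parhi and Siegel \cite{DNPS} made the price of a neuron depend on the domain. Their rate on the ball was extended to powers of the ReLU in \cite{LSZ}.

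Yang and Shi \cite{YS} introduced the weights $h_z\theta_z^\eta$, where $h_z$ and $\theta_z$ are the height and relative volume of the activation cap. For $C^2$ bodies of positive curvature and $2\le q<\infty$, they found the $L^q$ exponent $\min\{\alpha,r\}$, where
\begin{equation}\label{eq:parameters}
 r=b+\beta,\qquad b=1-\frac1q,\qquad \beta=\frac{\varepsilon}{\kappa},\qquad
 \varepsilon=\frac1q-\eta,\qquad \kappa=\frac{d-1}{d+1}.
\end{equation}
When $r<\alpha$, their results place the error between $c_K(n\log n)^{-r}$ and $C_Kn^{-r}$. The upper bound is attained by \emph{compression}, which keeps only original neurons and does not increase the weighted coefficient sum.

For $q=2$, and somewhat beyond, a single positively curved patch forces the same exponent \cite[Remark~3.5]{YS}. The exponent therefore cannot distinguish a ball from a half-ball, or from a cube with one slightly rounded corner. We ask what does distinguish them. Does $n^r$ times the error converge? If so, which functional of $K$ is the limit, and which domain maximizes it?

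\subsection{Main Contributions}

\noindent\emph{A limit theorem without smoothness.}
For compression, and for approximation under a fixed weighted budget, the limit exists. It is a universal multiple of a power of the normalized affine surface area (Theorem~\ref{thm:main}). The earlier results on these classes cited above concern orders of magnitude only.

\noindent\emph{Extremal domains and networks.}
Ellipsoids, and no other bodies, maximize the limit (Corollary~\ref{cor:ellipsoid}). The coefficients of nearly worst-case networks equidistribute with respect to affine surface area (Theorem~\ref{thm:equi}).

\noindent\emph{Localization of neurons.}
One hyperplane passes through many distant parts of the boundary. Proposition~\ref{prop:local} shows that an approximant cannot exploit this, even in the leading constant.

Sections~\ref{sec:setting} and~\ref{sec:results} give the definitions and statements. Section~\ref{sec:discussion} discusses them, and Section~\ref{sec:overview} outlines the argument. The upper bound is proved in Section~\ref{sec:upper} and the remaining assertions in Section~\ref{sec:lower}. Two auxiliary lemmas are proved in the appendix.

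\section{Problem Formulation}\label{sec:setting}

\subsection{Networks and Approximation Errors}

Let $\mu_K$ be normalized volume on $K$. Consider the functions $\phi_z(x)=(\xi\cdot x-t)_+$, with $z=(\xi,t)$ and $|\xi|=1$, which do not vanish identically on $K$ and whose hyperplanes meet $K$. Put
\[
 C_z=K\cap\{\xi\cdot x\ge t\},\quad h_z=\max_K\phi_z,\quad
 \theta_z=\mu_K(C_z),\quad g_z=\frac{\phi_z}{h_z\theta_z^\eta}.
\]
We call $g_z$ an \emph{atom} and $C_z$ its \emph{cap}. A \emph{network} is a finite sum $F=\sum_kc_kg_{z_k}$ together with this representation. Its width $\#F$ is the number of terms, and its \emph{cost} is $M(F)=\sum_k|c_k|$. A \emph{compression} of $F$ is a network that uses only atoms of $F$ and has cost at most $M(F)$.

For $1\le\Lambda<\infty$ define
\[
 E_{n,\Lambda}(F)=\inf_{\#S\le n,\ M(S)\le\Lambda}\|F-S\|_{L^q(\mu_K)},
 \qquad
 \mathcal E^K_{n,\Lambda}=\sup_{M(F)\le1}E_{n,\Lambda}(F).
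\]
We also allow the symbol $\Lambda=*$. It means that $M(S)\le1$ and that $S$ uses only atoms of $F$. By homogeneity, $\mathcal E^K_{n,*}$ is the worst-case error of compression. We call $\Lambda\in[1,\infty)\cup\{*\}$ the \emph{mode}, and read $*$ as $1$ in numerical formulas. All these errors are affine invariants of $K$.

\subsection{Affine Surface Area}

The generalized Gauss curvature $\mathcal K$ exists almost everywhere on $\partial K$. Define the affine surface area measure and its normalized mass by
\[
 \as_K(G)=\int_G\mathcal K^{1/(d+1)}\,d\mathcal H^{d-1},
 \qquad \Omega(K)=\frac{\as_K(\partial K)}{|K|^\kappa}.
\]
We use two classical facts, both valid for all convex bodies. The affine isoperimetric inequality says that $\Omega(K)\le\Omega(B^d)$, with equality exactly for ellipsoids; see \cite{Hug} and \cite[Section~10.5]{Schneider}.

For the second, let $W_K(\tau)$ be the relative volume of the \emph{wet part}, the union of all caps with $\theta_z\le\tau$. Sch\"utt and Werner \cite{SW} proved that
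\begin{equation}\label{eq:SW}
 \lim_{\tau\downarrow0}\frac{W_K(\tau)}{(\tau/v)^{2/(d+1)}}=\Omega(K),
 \qquad v=\frac{2^{(d+1)/2}|B^{d-1}|}{d+1}.
\end{equation}

\section{Main Results}\label{sec:results}

With the notation \eqref{eq:parameters}, we assume throughout that
\begin{equation}\label{eq:range}
 1\le q<\infty,\qquad \eta<1/q,\qquad r<\alpha.
\end{equation}
Put $q_2=\infty$ and $q_d=2+4d/((d+1)(d-2))$ for $d\ge3$.

\subsection{The Limit Theorem}

\begin{theorem}[Sharp asymptotics]\label{thm:main}
For every mode $\Lambda$ there is a constant $c_\Lambda=c_\Lambda(d,q,\eta)\in(0,\infty)$ such that
\begin{equation}\label{eq:main}
 \lim_{n\to\infty}n^r\,\mathcal E^K_{n,\Lambda}=c_\Lambda\,\Omega(K)^\beta
\end{equation}
in each of the following cases:
\begin{enumerate}
\item[(1)] $K$ is an arbitrary convex body and $q<q_d$;
\item[(2)] $K$ has $C^2$ boundary with positive principal curvatures.
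\end{enumerate}
The inequality $\liminf n^r\mathcal E^K_{n,\Lambda}\ge c_\Lambda\Omega(K)^\beta$ holds for every convex body under \eqref{eq:range} alone.
\end{theorem}

The constant is given by the variational formula \eqref{eq:constant} on a paraboloid.

\subsection{Extremal Domains and Extremal Networks}

The affine isoperimetric inequality now answers the question of the hardest domain.

\begin{corollary}[Ellipsoids are hardest]\label{cor:ellipsoid}
In both cases of Theorem~\ref{thm:main},
\[
 \lim_{n\to\infty}\frac{\mathcal E^K_{n,\Lambda}}{\mathcal E^{B^d}_{n,\Lambda}}
 =\left(\frac{\Omega(K)}{\Omega(B^d)}\right)^{\beta}\le1.
\]
The limit is $1$ exactly for ellipsoids. It is $0$ exactly when $\mathcal K=0$ almost everywhere.
\end{corollary}

Here are some values for $d=3$, $q=2$ and $\eta=2/5$, so that $\beta=1/5$.

\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
Domain & Exponent & $\Omega(K)/\Omega(B^3)$ & Limiting error ratio\\
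\midrule
Ellipsoid & $7/10$ & $1$ & $1$\\
Half-ball & $7/10$ & $2^{-1/2}$ & $2^{-1/10}$\\
$B^3+{}$segment of length $4$ & $7/10$ & $1/2$ & $2^{-1/5}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{theorem}[Equidistribution]\label{thm:equi}
In either case of Theorem~\ref{thm:main}, suppose that $\Omega(K)>0$. Let $F_n=\sum_kc_{n,k}g_{z_{n,k}}$ satisfy $M(F_n)\le1$ and $E_{n,\Lambda}(F_n)/\mathcal E^K_{n,\Lambda}\to1$. Then, for any points $x_{n,k}\in C_{z_{n,k}}$,
\[
 \sum_k|c_{n,k}|\,\delta_{x_{n,k}}\longrightarrow\frac{\as_K}{\as_K(\partial K)}
 \qquad\text{weakly}.
\]
\end{theorem}

\section{Discussion}\label{sec:comparison}\label{sec:discussion}

\paragraph{\normalfont\itshape Where else does such a law occur?}
Affine surface area governs best volume approximation of smooth bodies by polytopes \cite{Gruber}, and random polytopes in arbitrary bodies \cite{Schutt}. Zador's theorem on quantization \cite{Zador,GL} likewise gives a universal constant times an explicit integral. We borrow from these subjects the plan of cutting the problem into model cells and recombining them by H\"older's inequality. Two features are different here. The target is chosen adversarially, and the approximating neurons are not local.

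\paragraph{\normalfont\itshape What is taken from earlier work on networks?}
The compression estimates of \cite{YS}, which rest on \cite{Siegel} and on the cap coverings of \cite{BL}, are stated in Appendix~\ref{app:compress}. Their constants are not sharp. We use them to show that $c_\Lambda$ is finite and that certain parts of a network are negligible.

\paragraph{\normalfont\itshape What is not covered?}
For $r>\alpha$ and $q\ge2$, formula \eqref{eq:main} is false, because the error is at least $c_K(n\log n)^{-\alpha}$ \cite[Theorem~3.3]{YS}. We do not treat the endpoints $r=\alpha$ and $\eta=1/q$, and we do not know the numerical value of $c_\Lambda$.

The error $\mathcal E_n^K$ of \cite{YS} puts no bound on the cost of the approximant. For it, Theorem~\ref{thm:main} gives only
\[
 \limsup_{n\to\infty} n^r\mathcal E_n^K\le\Big(\inf_\Lambda c_\Lambda\Big)\Omega(K)^\beta.
\]
We do not prove the reverse inequality.

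\section{Proof Overview}\label{sec:overview}

\paragraph{\normalfont\itshape Passing to a paraboloid.}
We dilate $K$ until its affine surface area is about $n$. The important caps then have volume of order one. Most of the boundary, measured by affine surface area, splits into large cells, each affinely close to a piece of one fixed paraboloid.

\paragraph{\normalfont\itshape Randomizing the cell problem.}
Neither target nor approximant need treat the cells equally. We therefore let the approximant in a cell be random, and constrain its width and cost only in expectation. For the upper bound, the randomness is removed by linear programming. For the lower bound, it arises from choosing a cell at random.

\paragraph{\normalfont\itshape Removing large neurons.}
Large neurons cannot simply be deleted, since they may cancel other neurons. We first apply a filter in the depth variable. It fixes small neurons and turns every neuron into a rapidly decaying bump. After filtering, a smooth cutoff of the \emph{coefficients} acts almost like a cutoff of the \emph{function}, and so hardly increases the error. Finally, compression restores the width.

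\section{Proof of the Upper Bound}\label{sec:upper}

Assume $|K|=1$, write $\Omega=\Omega(K)$, and fix a mode. Constants may depend on $d,q,\eta,\Lambda,K$ and on the parameter $\omega$ below.

\subsection{Rescaling and the Paraboloid}

From now on, norms and cap volumes refer to Lebesgue measure. Let $D$ be a closed convex set and $\ell$ an affine function whose cap $C=D\cap\{\ell\ge0\}$ is bounded and has positive volume. The corresponding atom on $D$ is
\begin{equation}\label{eq:atom}
 g=\frac{\ell_+\mathbf 1_D}{|C|^\eta\max_D\ell},\qquad\text{and}\qquad \|g\|_q\le|C|^\varepsilon.
\end{equation}
An affine map of determinant $J$ carries networks to networks with the same coefficients, and multiplies norms by $|J|^\varepsilon$.

For $\omega>0$, let $K_n$ be the dilate of $K$ with $|K_n|^\kappa=n/\omega$. Taking networks on $K_n$, we have
\begin{equation}\label{eq:rescaled}
 \mathcal R_n:=n^{-1/q}\sup_{M(F)\le n}\ \inf_{\#S\le n,\ M(S)\le\Lambda n}\|F-S\|_q
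 =\omega^{-\beta}n^r\mathcal E^K_{n,\Lambda}.
\end{equation}
Here and below, approximants in mode $*$ use only atoms of their target. It suffices to prove $\limsup\mathcal R_n\le c_\Lambda$ for $\omega>\Omega$, and $\liminf\mathcal R_n\ge c_\Lambda$ for $\omega<\Omega$.

Let $P=\{(x,t)\in\R^{d-1}\times\R:t\ge|x|^2/2\}$. We use the volume preserving coordinates $X=(x,u)$, where $u=t-|x|^2/2$. Product sets and convolutions refer to these coordinates. For a \emph{parameter} $Y=(a,h)\in\R^{d-1}\times\R$, with \emph{center} $a$ and \emph{height} $h$, put
\[
 \ell_Y=h-u-\tfrac12|x-a|^2,\qquad \Phi(X)=\big(-u-\tfrac12|x|^2\big)_+.
\]
The function $\ell_Y$ is affine in $(x,t)$, and every nonvertical hyperplane is $\{\ell_Y=0\}$ for exactly one $Y$. For $h>0$ its cap in $P$ has volume $vh^{(d+1)/2}$. The atoms on $P$ are therefore
\[
 g_Y=\Phi(\cdot-Y)\mathbf 1_P/w(h),\qquad w(h)=v^\eta h^{1+(d+1)\eta/2}.
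\]
The assumption $r<\alpha$ gives
\begin{equation}\label{eq:eta}
 (d+1)\eta>\frac2q+\frac{(d-1)(d-3)}{2d}>-\frac14,
\end{equation}
so $w$ is increasing. Set $Q_L=[-L/2,L/2]^{d-1}$ and $Z_L=Q_L\times(0,L]$.

A network $f$ on $P$ is \emph{$B$-regular} if its heights lie in $[1/B,B]$ and the terms centered in any one cube of the unit grid cost at most $B$. If its centers lie in $Q_L$, $L\ge1$, then
\begin{equation}\label{eq:regular}
 |f|+|\nabla_xf|\le C_B,\qquad |\operatorname{supp}f|\le C_BL^{d-1},\qquad
 \|f\|_q^q\le C_BM(f).
\end{equation}
The last bound follows from $\|f\|_q^q\le\|f\|_\infty^{q-1}\|f\|_1$.

\subsection{Negligible Networks}

Let $F$ be a network on $K_n$ or on $P$. For $j\in\mathbb Z$, its $j$th \emph{layer} consists of the terms whose caps have volume in $(2^{j-1},2^j]$. Given a constant $A$, form the union of all caps of volume at most $A2^j$ that contain a cap of this layer. Let $N_j(F)$ be $2^{-j}$ times the outer volume of this union. For $m>0$ put
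\[
 \Delta_m(F)=\sum_{j\in\mathbb Z}(1+j^2)^\alpha2^{j\varepsilon}\min\{1,N_j(F)/m\}^{\alpha-b}.
\]

\begin{lemma}\label{lem:cheap}
Let the domain be $P$, or $K_n$ in either case of Theorem~\ref{thm:main}. There are $A$ and $C$, independent of $n$, such that for $m>0$ and $0<\zeta\le1$ every network $F$ has a compression $S$ with
\[
 \#S\le\zeta m,\qquad \|F-S\|_q\le C\zeta^{-\alpha}\Delta_m(F)M(F)m^{-b}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:compress}. We apply the lemma when
\begin{equation}\label{eq:dominated}
 N_j(F)\le Cm2^{-j\kappa}\qquad\text{for all }j.
\end{equation}
This holds with $m=n$ for all networks on $K_n$, since \eqref{eq:SW} implies $W_K(\tau)\le C\tau^{2/(d+1)}$ for all $\tau>0$. On $P$, the shape of the caps gives
\begin{equation}\label{eq:model-count}
 N_j(F)\le C2^{-j\kappa}\big|\{x:\ x\text{ is within }C2^{j/(d+1)}\text{ of a center of layer }j\}\big|.
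\end{equation}
So \eqref{eq:dominated} holds with $m=L^{d-1}$ for all networks with parameters in $Z_L$.

Since $0<\varepsilon<\kappa(\alpha-b)$, condition \eqref{eq:dominated} bounds the series $\Delta_m(F)$ termwise by a fixed convergent series. Thus $\Delta_m(F)\le C$. Moreover, \emph{$\Delta_m(F)$ is as small as we wish once $N_j(F)/m$ is small enough for all $j$ in a sufficiently large finite set.}

\subsection{The Cell Problem}

Let $\mathcal F(B,L)$ consist of the $B$-regular networks with centers in $Q_L$ and cost at most $L^{d-1}$. A \emph{random network} always takes finitely many values. For $f\in\mathcal F(B,L)$ let
\[
 \mathcal D(f,L)=L^{1-d}\inf\E\|f-S\|_q^q,
\]
where $S$ ranges over the random networks with parameters in $Z_L$ such that $\E\#S\le L^{d-1}$ and $\E M(S)\le\Lambda L^{d-1}$. Define
\begin{equation}\label{eq:constant}
 c_\Lambda^q=\sup_{B\ge1}\ \limsup_{L\to\infty}\ \sup_{f\in\mathcal F(B,L)}\mathcal D(f,L).
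\end{equation}
Lemma~\ref{lem:cheap}, with $m=L^{d-1}$ and $\zeta=1$, shows that $c_\Lambda<\infty$. Put $\rho=1/(1+\beta)\in(0,1)$.

\begin{lemma}\label{lem:scale}
Fix $B\ge1$, $0<s_0\le s_1$ and $\zeta>0$. There is $T$ such that for every large $L$ there is $h_0>0$ with the following property. Let $s\in[s_0,s_1]$, and let $f$ be $B$-regular with centers in $Q_L$ and $M(f)\le sL^{d-1}$. Then some random network $S$, with parameters in $Q_L\times[h_0,TL]$ and cost always at most $TL^{d-1}$, satisfies
\[
 \E\#S\le s^\rho L^{d-1},\qquad \E M(S)\le\Lambda sL^{d-1},\qquad
 \E\|f-S\|_q^q\le(c_\Lambda^q+\zeta)s^\rho L^{d-1}.
\]
\end{lemma}

\begin{proof}
Let $\lambda^{d-1}=s^\rho$. The map $(x,t)\mapsto(\lambda x,\lambda^2t)$ preserves $P$ and multiplies norms of networks by $\lambda^{(d+1)\varepsilon}=s^{1-\rho}$. If we also multiply all coefficients by $s^{\rho-1}$, we obtain an isometry. It takes $f$ into $\mathcal F(B',\lambda L)$, where $B'$ depends only on $B,s_0,s_1$. Applying \eqref{eq:constant} and transforming back gives the three estimates with $\zeta/3$ in place of $\zeta$, and with heights at most $L/\lambda$.

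Now replace $S$ by $0$ whenever $M(S)>TL^{d-1}$. This event has probability at most $\Lambda s_1/T$, so by \eqref{eq:regular} the added error is acceptable for large $T$. Finally, delete the terms with $h<h_0$. By \eqref{eq:atom}, this changes $S$ in norm by at most $TL^{d-1}(vh_0^{(d+1)/2})^\varepsilon$, which tends to zero with $h_0$.
\end{proof}

\subsection{Boundary Cells}

The next lemma is proved in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
Every convex body $K$ of volume one has compact sets $G\subset\partial K$, with $\as_K(G)$ arbitrarily close to $\Omega$, for which the following holds. Fix $L\ge1$ and put $\bar L=L+L^{2/3}$. For large $n$ there are volume preserving affine maps $\Psi_1,\dots,\Psi_N$ such that, with $K_{n,i}=\Psi_i^{-1}K_n$:
\begin{enumerate}
\item[(1)] The \emph{cells} $\Psi_i(Q_{\bar L}\times[-1,L^2])$ have disjoint interiors. After scaling $K_n$ back to $K$, their diameters tend to zero uniformly. For points $o_i$ in the rescaled cells,
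\[
 \omega\bar L^{d-1}n^{-1}\sum_i\delta_{o_i}\longrightarrow\as_K|_G\qquad\text{weakly}.
\]
\item[(2)] For each fixed $R$ and large $n$, the body $K_{n,i}$ agrees in $\{|x|\le R,\ u\le R\}$ with $\{u\ge\psi_{n,i}(x)\}$, where $\psi_{n,i}\to0$ uniformly in $i$ and $|x|\le R$. Also $\psi_{n,i}\le0$ on $Q_{\bar L}$.
\item[(3)] On $K_{n,i}$ we have $t\ge|x|^2/C_G-C_GL^2$. Over each point of $Q_{\bar L}$, the body reaches the level $t=|K_n|^{2/(d+1)}/C_G$.
\item[(4)] For every hyperplane $H$, we have $\sum_i(1+|a_i|/L)^{-d}\le C_G$. The sum runs over those $i$ for which $\Psi_i^{-1}H$ has the form $\{\ell_{(a_i,h_i)}=0\}$.
\end{enumerate}
\end{lemma}

Part (2) has two consequences, uniform in $i$ as $n\to\infty$.

\begin{enumerate}
\item[(a)] For $Y$ in a bounded set, the cap $K_{n,i}\cap\{\ell_Y\ge0\}$ lies in $\{-o(1)\le u\le h-|x-a|^2/2\}$. Its volume is $vh_+^{(d+1)/2}+o(1)$, and $\max_{K_{n,i}}\ell_Y=h+o(1)$. Hence the atom of $\ell_Y$ on $K_{n,i}$ tends to $g_Y$ in $L^q(\R^d)$, uniformly on compact subsets of $\{h>0\}$.
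\item[(b)] If a halfspace cuts from $K_{n,i}$ a cap of bounded volume that meets a fixed bounded set, then for large $n$ it equals $\{\ell_Y\ge0\}$, with $Y$ in a fixed bounded set.
\end{enumerate}

For (a), the cap with height $\max\{h,1\}$ is connected, meets a large fixed box and avoids the boundary of that box. It therefore lies in the box, where (2) applies. For (b), any subsequential limit of such halfspaces meets $P$ and cuts a set of bounded volume from it. Vertical halfspaces, upper halfspaces and $\R^d$ do not have this property.

For a network $f$ on $P$, let $f^{(i)}$ be the network on $K_n$ with the same coefficients and with affine functions $\ell_Y\circ\Psi_i^{-1}$. Suppose that the parameters lie in $Q_L\times[h_0,TL]$ and that $L$ is large in terms of $T$. By (a), $f^{(i)}$ is supported in the $i$th cell for large $n$, and
\begin{equation}\label{eq:transfer}
 \|f^{(i)}\circ\Psi_i-f\|_q\le o(1)\,M(f).
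\end{equation}

\subsection{Combining the Cells}\label{sec:combine}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Fix $\omega>\Omega$ and $\zeta>0$ with $(\Omega/\omega)^{1-\rho}+\zeta<1$. We shall choose $G$ and $B$, then $L$, and finally let $n\to\infty$. All estimates are uniform over networks $F$ on $K_n$ with $M(F)\le n$.

\medskip\noindent\textit{Step 1. Extracting regular parts.}
For each cell, take the terms of $F$ whose halfspace, in the coordinates of that cell, is $\{\ell_Y\ge0\}$ with $Y\in Q_L\times[1/B,B]$. By (a), no term is taken twice. Call a unit grid cube of the cell \emph{heavy} if the selected terms centered in it cost more than $B$. There are at most $n/B$ heavy cubes in all. Omitting the terms centered in them leaves $B$-regular networks $f_i$, and we write
\[
 F=\sum_{i=1}^Nf_i^{(i)}+F_0.
\]

\medskip\noindent\textit{Step 2. The remainder is negligible.}
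Fix $j$ and put $\tau=A2^j$, $h_\tau=(\tau/v)^{2/(d+1)}$ and $R=3\sqrt{h_\tau}$. Let $V_i$ be the set of $x$ whose $R$-neighborhood lies in $Q_L$ and meets no heavy cube of cell $i$. For fixed $h'<h_\tau$ and large $n$, (a) shows that each point of $V_i\times[0,h']$ lies in a cap of volume at most $\tau$.

We claim that, for $B$ large in terms of $j$, such a point $(x,u)$ is outside the union defining $N_j(F_0)$. Suppose that it lies in a cap $C'$ with $|C'|\le\tau$, and that $C\subset C'$ is a cap of layer $j$ of $F$. By (b) and (a), $C'$ has height at most $h_\tau+o(1)$. The parameter $(a,h)$ of $C$ then satisfies
\[
 |a-x|\le2\sqrt{2h_\tau}+o(1)<R,\qquad 1/B\le h\le B.
\]
Thus the term belongs to $f_i^{(i)}$ and not to $F_0$, which proves the claim.

By \eqref{eq:SW}, the caps of $K_n$ of volume at most $\tau$ cover a set of volume $h_\tau\Omega n/\omega+o(n)$. Also
\[
 \sum_i|V_i|\ge N(L-2R)_+^{d-1}-(2R+1)^{d-1}n/B.
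\]
Subtracting, using Lemma~\ref{lem:cells}(1), and letting $h'\uparrow h_\tau$, we obtain
\[
 \limsup_{n\to\infty}\ \sup_F\frac{N_j(F_0)}n\le C_j\big(\Omega-\as_K(G)+B^{-1}+L^{-1/3}\big).
\]
Here $C_j$ does not depend on $G,B,L$. By Lemma~\ref{lem:cheap} and the remark after it, we can fix $G$ and $B$ so that, for all large $L$ and then large $n$, the network $F_0$ has a compression of width at most $\zeta n$ and error at most $\zeta n^{1/q}$.

\medskip\noindent\textit{Step 3. Allocating the width.}
Put $s_i=L^{1-d}M(f_i)\le2^dB$. For large $n$ we have $NL^{d-1}\le n$, and H\"older's inequality gives
\[
 \Sigma:=L^{d-1}\sum_is_i^\rho\le(NL^{d-1})^{1-\rho}n^\rho\le(1-\zeta)n.
\]
Choose $s_0$ so small that $s_i<s_0$ implies $\|f_i\|_q^q\le\zeta L^{d-1}$, and put $S_i=0$ in those cells. In the other cells take $S_i$ from Lemma~\ref{lem:scale}. Then
\[
 \sum_i\E\#S_i\le\Sigma,\quad \sum_i\E M(S_i)\le\Lambda\sum_iM(f_i),\quad
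 \sum_i\E\|f_i-S_i\|_q^q\le c_\Lambda^q\Sigma+2\zeta n.
\]

We remove the randomness by the Shapley--Folkman argument \cite{Starr}. Vary the laws of the $S_i$ on their finite sets of values, keep the first two sums fixed, and minimize the third. This linear program has $N+2$ equality constraints, so an optimal vertex has at most $N+2$ nonzero coordinates. Hence at most two of the $S_i$ remain random. Replace these by $0$, which adds at most $C_BL^{d-1}$ to the third sum.

Add $\sum_iS_i^{(i)}$ to the compression of $F_0$. The resulting network $S$ has $\#S\le n$ and $M(S)\le\Lambda n$. Disjointness of the cells and \eqref{eq:transfer} give, for large $n$,
\begin{equation}\label{eq:upper}
 n^{-1/q}\|F-S\|_q\le\big(c_\Lambda^q\Sigma/n+3\zeta\big)^{1/q}+\zeta.
\end{equation}
Since $\Sigma\le n$ and $\zeta$ can be arbitrarily small, $\limsup\mathcal R_n\le c_\Lambda$. Now let $\omega\downarrow\Omega$ in \eqref{eq:rescaled}.
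\end{proof}

\section{Lower Bounds and Extremal Networks}\label{sec:lower}

\subsection{Filters with Vanishing Moments}

The following lemma shows that multiplying a filtered neuron by a monomial amounts to changing the filter. Norms of measures denote total variation.

\begin{lemma}\label{lem:kernel}
Let $\vartheta$ be a smooth function supported in $B^{d-1}$. Let $V\ge1$, and let $\nu$ be a finite signed measure on $[-V,0]$ that annihilates polynomials of degree less than $2l+2$. Put $\mu=\vartheta\,dx\otimes\nu$ and $k=\mu*\Phi$. For each multi-index $|\gamma|\le l$ there is a measure $\mu_\gamma$ on $B^{d-1}\times[-V,0]$, with $\mu_0=\mu$, which annihilates functions affine in $u$ and satisfies
\[
 X^\gamma k=\mu_\gamma*\Phi,\qquad \|\mu_\gamma\|\le CV^{2|\gamma|}\|\nu\|,\qquad
 \|X^\gamma k\|_\infty\le CV^{2|\gamma|+1}\|\nu\|.
\]
Here $C$ depends only on $d,l,\vartheta$.
\end{lemma}

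\begin{proof}
Direct differentiation gives the distributional identities
\[
 \partial_u(x_j\Phi)=\partial_{x_j}\Phi,\qquad
 \partial_u^2(u\Phi)=\tfrac{d+3}2\,\partial_u\Phi-\tfrac12\Delta_x\Phi.
\]
Let $\mathcal I$ denote integration in $u$ from $-\infty$. On measures of total mass zero, $\mathcal I$ and multiplication by $u$ both preserve support in $[-V,0]$. Each uses up one vanishing moment and multiplies the norm by at most $V$. The product rule for convolutions and the identities above give
\[
 \begin{aligned}
 x_j(\mu*\Phi)&=(x_j\mu+\partial_{x_j}\mathcal I\mu)*\Phi,\\
 u(\mu*\Phi)&=\big(u\mu+\tfrac{d+3}2\mathcal I\mu-\tfrac12\Delta_x\mathcal I^2\mu\big)*\Phi.
 \end{aligned}
\]
By iteration, $\mu_\gamma$ is a finite sum of products $\vartheta'dx\otimes\nu'$. The functions $\vartheta'$ depend only on $\vartheta$ and $\gamma$. Each $\nu'$ annihilates affine functions and has norm at most $V^{2|\gamma|}\|\nu\|$.

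For such $\nu'$, the function $s\mapsto\int(s'-s)_+\,d\nu'(s')$ vanishes outside $[-V,0]$ and is bounded by $V\|\nu'\|$. Hence $|(\vartheta'dx\otimes\nu')*\Phi|\le\|\vartheta'\|_1V\|\nu'\|$, which gives the last estimate.
\end{proof}

\begin{proposition}\label{prop:positive}
In every mode, $c_\Lambda>0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:kernel} with $l=d$, $V=2$ and a nonzero $\vartheta\ge0$. Let the density of $\nu$ be a positive constant on $[-1,0]$, and on $[-2,-1]$ a polynomial chosen to cancel the required moments. Put $\Theta_y(F)=(\mu*F)(y,0)$. Since $g_{(0,1)}$ vanishes for $u\ge1$, we can normalize so that $\Theta_0(g_{(0,1)})=1$.

Let $y$ range over $4\mathbb Z^{d-1}\cap Q_L$ and put $f=\sum_yg_{(y,1)}$. The functionals $\Theta_y$ have disjoint supports, so
\[
 \Theta_y(f)=1,\qquad \sum_y|\Theta_y(F)|^q\le C\|F\|_q^q.
\]
If $|y-a|>3$, then $|\Theta_y(g_{(a,h)})|\le C|y-a|^{-d}$. Indeed, this quantity vanishes for $h\le1$, and for $h\ge1$ it equals $|k(y-a,-h)|/w(h)$.

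Fix $R\ge3$. For any network $S$, at most $CR^{d-1}\#S$ points $y$ lie within distance $R$ of a center. The sum of $|\Theta_y(S)|$ over the other points is at most $CM(S)/R$.

Apply Lemma~\ref{lem:scale} to $sf$, where $0<s<1$, and divide the approximant by $s$. For the resulting random network $S$, the expected number of $y$ with $|\Theta_y(S)|>1/2$ is at most $C(R^{d-1}s^\rho+\Lambda/R)L^{d-1}$. Choose $R$ and then $s$ so that this is less than half the number of lattice points. Then, with $c_0>0$ independent of $\zeta$ and $L$,
\[
 c_0L^{d-1}\le\E\|f-S\|_q^q\le(c_\Lambda^q+\zeta)s^{\rho-q}L^{d-1}.
\]
Letting $\zeta\downarrow0$ proves the assertion.
\end{proof}

\subsection{Localization of Neurons}

This subsection concerns the modes $1\le\Lambda<\infty$. For $0<\sigma\le1$, fix a smooth probability density $\vartheta_\sigma$ supported in $\sigma B^{d-1}$. Let $\mathcal A_\sigma$ be convolution with it in $x$.

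If $S$ is a network on $P$, then $\mathcal A_\sigma S$ is an $L^q$ limit of finite averages of translates of $S$. These averages are networks of the same cost, with the same heights, and with centers moved by at most one. Lemma~\ref{lem:cheap} therefore applies to $\mathcal A_\sigma S$, up to an arbitrarily small additional error.

\begin{lemma}\label{lem:smooth}
Given $T\ge1$ and $0<\zeta<1$, the following holds for all sufficiently small $\sigma$ and all $L\ge4$. If $S$ has parameters in $Q_{L-2}\times(0,L]$ and $M(S)\le TL^{d-1}$, then some network $S'$ with parameters in $Z_L$ satisfies
\[
 \#S'\le\#S+\zeta L^{d-1},\qquad M(S')\le M(S),\qquad
 \|\mathcal A_\sigma S-S'\|_q\le\zeta L^{(d-1)/q}.
\]
\end{lemma}

\begin{proof}
Write $S=S^{\rm r}+S^{\rm o}$. Here $S^{\rm r}$ contains the terms with height in $[1/B',B']$ that are centered in grid cubes carrying cost at most $B'$. At most $TL^{d-1}/B'$ cubes carry a larger cost.

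By \eqref{eq:model-count}, the finite averages approximating $\mathcal A_\sigma S^{\rm o}$ have $N_j\le C_jTL^{d-1}/B'$ once $B'$ is large in terms of $j$. So for large $B'=B'(T,\zeta)$, Lemma~\ref{lem:cheap} approximates $\mathcal A_\sigma S^{\rm o}$ within $\frac\zeta2L^{(d-1)/q}$, with width at most $\zeta L^{d-1}$ and cost at most $M(S^{\rm o})$.

Add $S^{\rm r}$ to this approximant. By \eqref{eq:regular}, $\|\mathcal A_\sigma S^{\rm r}-S^{\rm r}\|_q\le C_{B'}\sigma L^{(d-1)/q}$, which is acceptable for small $\sigma$.
\end{proof}

In the next proposition, $\Phi*\mathfrak m$ is a sum of neurons of arbitrary sizes and positions. Only those with parameters in $Z_L$ count towards the width and cost of the new network.

\begin{proposition}[Localization]\label{prop:local}
Fix $B,T,p_0\ge1$ and $0<\zeta<1$. The following holds for all large $L$. Let $f\in\mathcal F(B,L)$. Let $\mathfrak m$ be a finitely supported signed measure on $\{h>0\}$, with $m$ support points in $Z_L$, such that
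\[
 M:=\int_{Z_L}w(h)\,d|\mathfrak m|\le TL^{d-1},\qquad
 \int(1+|a|/L)^{-d-1}\,d|\mathfrak m|\le L^{p_0}.
\]
Let $e=f-\Phi*\mathfrak m-\Pi$ on $Z_L$, where $\Pi$ is bounded, continuous and affine in $u$. Then there is a network $S$ with parameters in $Z_L$ such that
\[
 \begin{gathered}
 \#S\le m+\zeta L^{d-1},\qquad M(S)\le(1+\zeta)M,\\
 \|f-S\|_{L^q(P)}\le(1+\zeta)\|e\|_{L^q(Z_L)}+\zeta L^{(d-1)/q}.
 \end{gathered}
\]
\end{proposition}

\begin{proof}
We choose a small $\sigma$ and a large integer $I$ in terms of $B,T,\zeta$. We then choose a large integer $p$, and finally $L$.

\medskip\noindent\textit{Step 1. A scale and a filter.}
The intervals $(U,U^4]$ with $U=L^{4^{-i}}$, $1\le i\le I$, are disjoint. For one of them,
\begin{equation}\label{eq:gap}
 \int_{Q_L\times(U,U^4]}w\,d|\mathfrak m|\le\frac{2M}I,\qquad
 \int_{Q_L\times(U,U^4]}|e|^q\le\frac2I\int_{Z_L}|e|^q.
\end{equation}
Fix this $U$. With $J=2p+2d+4$, use the Richardson extrapolation weights
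\[
 \nu=\delta_0-\sum_{j=0}^{J-1}\lambda_j\delta_{-2^jU},\qquad
 \lambda_j=\prod_{0\le i<J,\ i\ne j}\frac{2^i}{2^i-2^j}.
\]
By Lagrange interpolation, $\nu$ annihilates polynomials of degree less than $J$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, we have $|\lambda_j|\le4\prod_{i=1}^j(2^i-1)^{-1}$. Hence $\sum|\lambda_j|\le10$ for every $J$. This uniformity is what allows $I$ to be chosen before $p$.

Take $k$ and $\mu_\gamma$ from Lemma~\ref{lem:kernel}, with $\vartheta=\vartheta_\sigma$, $V=2^JU$ and $l=p+d+1$.

\medskip\noindent\textit{Step 2. Cutting off the coefficients.}
Choose a smooth $\chi:\R^d\to[0,1]$ that equals one on $Q_{L-4U^3}\times(-\infty,U^3]$, is supported in $Q_{L-2U^3}\times(-\infty,2U^3]$, and satisfies $|\partial^\gamma\chi|\le C_\gamma U^{-3|\gamma|}$. Let $\mathfrak f$ be the coefficient measure of $f$, so that $f=\Phi*\mathfrak f$ on $P$ and $\|\mathfrak f\|\le C_BL^{d-1}$. Put $\mathfrak g=\mathfrak f-\mathfrak m$ and
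\[
 e'(X)=\int k(X-Y)\chi(Y)\,d\mathfrak g(Y),\qquad X\in P.
\]

The filter acts on neurons by
\[
 k(\cdot-Y)=\mathcal A_\sigma\Big[\Phi(\cdot-Y)-\sum_j\lambda_j\Phi\big(\cdot-(a,h-2^jU)\big)\Big].
\]
A neuron of nonpositive height vanishes on $P$, and $B\le U$ for large $L$. Therefore
\begin{equation}\label{eq:filtered}
 e'=\mathcal A_\sigma(f_\chi-S_1-S_2)\qquad\text{on }P.
\end{equation}
Here $f_\chi=\Phi*(\chi\mathfrak f)$, $S_1=\Phi*(\chi\mathfrak m)$, and $S_2$ collects the shifted terms of positive height. These networks have parameters in $Q_{L-2}\times(0,L]$. In particular, $e'$ vanishes outside $Q_{2L}\times[0,L]$. Since $w$ is increasing, \eqref{eq:gap} gives
\begin{equation}\label{eq:filtered-cost}
 \#S_1\le m,\qquad M(S_1)\le M,\qquad M(S_2)\le20M/I.
\end{equation}

\medskip\noindent\textit{Step 3. The norm of $e'$.}
As in the usual commutator expansion, we expand $\chi(Y)$ about $X$:
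\[
 e'(X)=\sum_{|\gamma|<p}\frac{(-1)^{|\gamma|}}{\gamma!}\,\partial^\gamma\chi(X)\,
 (\mu_\gamma*\Phi*\mathfrak g)(X)+\mathrm{Rem}(X).
\]
The sum vanishes outside $\operatorname{supp}\chi$. For $X\in\operatorname{supp}\chi$ with $u>0$, convolution with $\mu_\gamma$ uses only values in $Q_L\times(0,U^4]\subset Z_L$. It also annihilates $\Pi$. We may thus replace $\Phi*\mathfrak g$ by $e$.

By \eqref{eq:gap}, the term $\gamma=0$ has $L^q(P)$ norm at most
\[
 \big(1+10(2/I)^{1/q}\big)\|e\|_{L^q(Z_L)}.
\]
By Young's inequality, each other term has norm at most $CU^{-3|\gamma|}U^{2|\gamma|}\|e\|_{L^q(Z_L)}$. Here $C$ depends on $p$ and $\sigma$, but not on $L$.

For $X\in Q_{2L}\times[0,L]$ we have $1+|a|/L\le C(1+|X-Y|)$. The last estimate of Lemma~\ref{lem:kernel} then gives
\[
 \begin{aligned}
 |\mathrm{Rem}(X)|&\le CU^{-3p}\int|X-Y|^p|k(X-Y)|\,d|\mathfrak g|(Y)\\
 &\le CU^{2d+3-p}\int(1+|X-Y|)^{-d-1}\,d|\mathfrak g|(Y)
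 \le CU^{2d+3-p}L^{p_0+d}.
 \end{aligned}
\]
Since $U\ge L^{4^{-I}}$, we can choose $p$ so that the $L^q$ norm of the remainder on this set is at most one for large $L$. For large $I$ and $L$, it follows that
\begin{equation}\label{eq:filtered-error}
 \|e'\|_{L^q(P)}\le(1+\zeta)\|e\|_{L^q(Z_L)}+1.
\end{equation}

\medskip\noindent\textit{Step 4. Restoring the width.}
The network $f-f_\chi$ is $B$-regular and costs at most $C_BL^{d-2}U^3\le C_BL^{d-5/4}$. By \eqref{eq:regular},
\[
 \|f-\mathcal A_\sigma f_\chi\|_q\le C_B\big(\sigma+L^{-1/(4q)}\big)L^{(d-1)/q}.
\]
Approximate $\mathcal A_\sigma S_1$ by Lemma~\ref{lem:smooth}, with $\zeta/4$ in place of $\zeta$. Approximate $\mathcal A_\sigma S_2$ by Lemma~\ref{lem:cheap}, with width at most $\zeta L^{d-1}/2$. By \eqref{eq:filtered-cost}, this second error is at most $C\zeta^{-\alpha}(T/I)L^{(d-1)/q}$, with $C$ independent of $\sigma$ and $p$.

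Let $S$ be the sum of the two approximants. For small $\sigma$ and large $I$ and $L$, the assertions follow from \eqref{eq:filtered}--\eqref{eq:filtered-error}.
\end{proof}

\subsection{The Lower Bound for Arbitrary Convex Bodies}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
We may assume $\Omega>0$. Fix $\omega<\Omega$, and take $G$ from Lemma~\ref{lem:cells} with $\as_K(G)>\omega$. Fix $B$ and a small $\zeta>0$, let $L$ be large, and let $f\in\mathcal F(B,L)$. For large $n$ there are at least $\lfloor n/L^{d-1}\rfloor$ cells. Keep exactly this number $N$ of them, and put $F=\sum_if^{(i)}$. Then $M(F)\le n$.

Let $S$ be any approximant allowed in \eqref{eq:rescaled}. We shall discard at most $2\zeta n/L^{d-1}$ cells. For the other cells we shall find networks $S_i$ with parameters in $Z_L$ such that
\begin{equation}\label{eq:goal}
 \begin{gathered}
 \sum_i\#S_i\le(1+\zeta)n,\qquad \sum_iM(S_i)\le(1+\zeta)^2\Lambda n,\\
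 \Big(\sum_i\|f-S_i\|_q^q\Big)^{1/q}\le(1+\zeta)\|F-S\|_q+2\zeta n^{1/q}.
 \end{gathered}
\end{equation}
In mode $*$ we have $S=\sum_iS_i^{(i)}$, where each $S_i$ uses atoms of $f$. It suffices to discard the cells with $M(S_i)>L^{d-1}/\zeta$ and to use \eqref{eq:transfer}. Steps 1 and 2 treat the other modes.

\medskip\noindent\textit{Step 1. The neurons seen from one cell.}
Work in the coordinates of cell $i$, where $Z_L\subset K_{n,i}$. A term of $S$ is affine in $u$ on $Z_L$ if its hyperplane is vertical or misses $Z_L$. Call the other terms \emph{active}. The atom of an active term is $(\pm\ell_Y)_+/\mathsf w$, where $h>0$ and $\mathsf w=|C|^\eta\max_{K_{n,i}}(\pm\ell_Y)$. For either sign it equals $\Phi(\cdot-Y)/\mathsf w$ up to an affine function.

Put $h_0=L^{-2/\varepsilon}$. Call an active term \emph{tiny} if its sign is $+$ and $h<h_0$. We claim that all other active terms satisfy
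\begin{equation}\label{eq:weight}
 1/\mathsf w\le C_GL^{p_1}(1+|a|/L),
\end{equation}
with $p_1=p_1(d,q,\eta)$, and that $1/\mathsf w\to0$ uniformly as $n\to\infty$ when the sign is $-$.

For the sign $-$, (b) gives $1\le|C|\le|K_n|$ for large $n$. Lemma~\ref{lem:cells}(3) gives $\max(-\ell_Y)\ge|K_n|^{2/(d+1)}/(2C_G)$. Hence $\mathsf w\to\infty$ by \eqref{eq:eta}.

For the sign $+$, the ball with center $a$ and radius $\sqrt{2h}$ contains a point $x_0\in Q_L$. It therefore contains a ball of radius $\sqrt{2h_0}$, with some center $a'$, that contains $x_0$. The difference $\ell_Y-\ell_{(a',h_0)}$ is an affine function of $x$ alone. It is nonnegative on the boundary of the smaller ball, and hence inside it. By Lemma~\ref{lem:cells}(2), the cap of $P$ with parameter $(a',h_0)$ lies in $K_{n,i}$. Consequently,
\[
 \max\ell_Y\ge h_0,\qquad |C|\ge vh_0^{(d+1)/2}.
\]
This proves \eqref{eq:weight} if $\eta\ge0$. Since the hyperplane meets $Z_L$, Lemma~\ref{lem:cells}(3) also confines $C$ to $|x|\lesssim L+|a|$ and $|t|\lesssim(L+|a|)^2$. So $|C|\le C_G(L+|a|)^{d+1}$, and \eqref{eq:eta} gives \eqref{eq:weight} for $\eta<0$.

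\medskip\noindent\textit{Step 2. Applying localization.}
Call an active term \emph{attached} to cell $i$ if $Y\in Q_{L+4}\times(0,L]$. Tiny terms are attached. By (a), the smaller of the two pieces that an attached hyperplane cuts from $K_n$ lies in the cell. Each term is therefore attached to at most one cell. If $m_i$ and $M_i$ are the number and cost of the attached terms, then $\sum m_i\le n$ and $\sum M_i\le\Lambda n$.

Let $\mathfrak m_i=\sum(c/\mathsf w)\delta_Y$, summed over the active terms that are not tiny, with $c$ the coefficient of the term. This measure has at most $m_i$ support points in $Z_L$. By (a) and Step 1, for large $n$,
\[
 \int_{Z_L}w\,d|\mathfrak m_i|\le(1+\zeta)M_i.
\]
By \eqref{eq:weight} and Lemma~\ref{lem:cells}(4),
\[
 \sum_i\int(1+|a|/L)^{-d-1}\,d|\mathfrak m_i|\le C_GL^{p_1}\Lambda n.
\]
Discard cell $i$ if its integral in this sum exceeds $L^{p_1+d}$, or if $M_i>\Lambda L^{d-1}/\zeta$. For large $L$, at most $2\zeta n/L^{d-1}$ cells are discarded.

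In a remaining cell, \eqref{eq:atom} and (a) bound the norm of the sum of the tiny terms by
\[
 M_i\big(2vh_0^{(d+1)/2}\big)^\varepsilon\le CM_iL^{-d-1}\le1.
\]
Together with \eqref{eq:transfer}, this gives a function $\Pi_i$, affine in $u$, such that
\[
 \|f-\Phi*\mathfrak m_i-\Pi_i\|_{L^q(Z_L)}\le\|F-S\|_{L^q(\Psi_iZ_L)}+2.
\]
Apply Proposition~\ref{prop:local} with $T=2\Lambda/\zeta$ and $p_0=p_1+d$ to obtain $S_i$. The sets $\Psi_iZ_L$ are disjoint, so Minkowski's inequality gives \eqref{eq:goal} for large $L$.

\medskip\noindent\textit{Step 3. Choosing a cell at random.}
Put $S_i=0$ in the discarded cells, and choose $i$ uniformly. Since $NL^{d-1}/n\to1$, the random network $S_i$ satisfies the two constraints defining $\mathcal D(f,L)$ up to a factor $1+C\zeta$. Independently replacing it by $0$ with probability $C\zeta$ restores both constraints. By \eqref{eq:regular} and \eqref{eq:goal},
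\[
 \mathcal D(f,L)\le(1+o(1))\big((1+\zeta)n^{-1/q}\|F-S\|_q+2\zeta\big)^q+C_B\zeta.
\]
This is uniform in $S$, so
\[
 \mathcal D(f,L)\le\Big((1+\zeta)\liminf_{n\to\infty}\mathcal R_n+2\zeta\Big)^q+C_B\zeta.
\]
The required size of $L$ did not depend on $f$. Take the supremum over $f$, let $L\to\infty$ and then $\zeta\downarrow0$, and take the supremum over $B$. This gives $c_\Lambda\le\liminf\mathcal R_n$. Finally let $\omega\uparrow\Omega$ in \eqref{eq:rescaled}. Together with the upper bound and Proposition~\ref{prop:positive}, this proves the theorem.
\end{proof}

\subsection{Equidistribution}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Apply the construction of Section~\ref{sec:combine} to $nF_n$, transported to $K_n$. By Theorem~\ref{thm:main}, its best error divided by $n^{1/q}$ tends to $c_\Lambda(\Omega/\omega)^\beta$. Since $c_\Lambda>0$, \eqref{eq:upper} shows that $\limsup(1-\Sigma/n)$ is arbitrarily small when $\omega$ is close to $\Omega$ and $\zeta$ is small.

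Put $\Xi(s)=\rho s+1-\rho-s^\rho\ge0$. Then
\[
 n-\Sigma=L^{d-1}\sum_i\Xi(s_i)+(1-\rho)\big(n-NL^{d-1}\big)+\rho\Big(n-\sum_iM(f_i)\Big).
\]
All three terms are nonnegative, so each is a small multiple of $n$. The function $\Xi$ vanishes only at $1$ and grows linearly. Hence $|s-1|\le\lambda+C_\lambda\Xi(s)$ for every $\lambda>0$. It follows that
\[
 \frac{M(F_0)}n,\qquad 1-\frac{NL^{d-1}}n,\qquad \frac1n\sum_i\big|M(f_i)-L^{d-1}\big|
\]
all have arbitrarily small upper limits.

Move each point $x_{n,k}$ belonging to a term of $f_i$ to $o_i$. The displacement tends to zero uniformly. The resulting measure is close in total variation to $L^{d-1}n^{-1}\sum_i\delta_{o_i}$. By Lemma~\ref{lem:cells}(1), the latter converges weakly to $(L/\bar L)^{d-1}\as_K|_G/\omega$. This limit is at most $\as_K/\Omega$ and has mass arbitrarily close to one, which proves the theorem.
\end{proof}

\appendix

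\section{Proofs of Auxiliary Results}

\subsection{Compression Estimates}\label{app:compress}

We use three results of \cite{YS}, restated in the normalization \eqref{eq:atom}. In (Y2) and (Y3), the domain is a dilate of $K$ and all caps of $F$ have volume in $(\tau/2,\tau]$. Such a range meets at most two of the layers used in \cite{YS}.

\begin{enumerate}
\item[(Y1)] \cite[Lemma~6.6]{YS}. Suppose that all caps of $F$ lie in a convex body $E$ inside the domain and have volume at least $|E|/A$. For every integer $m\ge0$, $F$ has a compression of width at most $m$ with error at most $C_AM(F)|E|^\varepsilon(m+1)^{-\alpha}$.

\item[(Y2)] \cite[Lemma~6.8, Corollary~6.16 and Lemma~6.18]{YS}. Let $q<q_d$. The terms of $F$ can be sorted into $N$ groups so that the caps of each group lie in a common cap, its \emph{envelope}, of volume at most $A\tau$. The union of the envelopes has volume at least $N\tau/C$. For $m\ge1$, $F$ has a compression of width at most $Cm$ with error at most $CM(F)\tau^\varepsilon m^{-\alpha}\min\{N,m\}^{\alpha-b}$.

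\item[(Y3)] \cite[Proposition~8.5]{YS}. If $K$ is $C^2$ with positive curvatures, the terms can be grouped so that the envelopes are caps of volume at most $A\tau$ with bounded overlap.
\end{enumerate}

The conclusion of (Y3) also holds on $P$. Group the centers by a grid of side $\tau^{1/(d+1)}$, and take envelopes of height $C\tau^{2/(d+1)}$ centered at the grid points. Then (Y1) applies with each envelope as the domain.

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
We first show that, for each integer $m_j\ge0$, the layer $F_j$ has a compression of width at most $m_j$ with error at most
\begin{equation}\label{eq:layer}
 CM(F_j)2^{j\varepsilon}(m_j+1)^{-b}\min\{1,N_j(F)/(m_j+1)\}^{\alpha-b}.
\end{equation}
We may assume $M(F_j)=1$, so that $N_j(F)\ge1/2$. For bounded $m_j$, the zero network suffices by \eqref{eq:atom}. In both (Y2) and (Y3), the number of nonempty groups satisfies $N\le CN_j(F)$. Thus (Y2) gives \eqref{eq:layer} directly.

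In the case of bounded overlap, give a group of cost $M_i$ the width $n_i=\lfloor m_j(M_i+1/N)/2\rfloor$. Then $\sum n_i\le m_j$, and
\[
 (n_i+1)^{-\alpha}\le C\big((m_j+1)M_i\big)^{-b}\min\{1,N/(m_j+1)\}^{\alpha-b}.
\]
Apply (Y1) to each group. The errors are supported in the envelopes, so their $q$th powers add up to a constant factor. Since $\sum_iM_i^{q-bq}=\sum_iM_i=1$, we obtain \eqref{eq:layer}.

Finally take $m_j=\lfloor\zeta m/(4(1+j^2))\rfloor$. Then $\sum_jm_j\le\zeta m$, and summing \eqref{eq:layer} over $j$ proves the lemma.
\end{proof}

\subsection{Construction of the Cells}\label{app:cells}

\begin{proof}[Proof of Lemma~\ref{lem:cells}]
By Fubini's theorem, we may choose the vertical direction so that the boundary points with horizontal normal have measure zero. Up to a null set, $\partial K$ then consists of a lower and an upper graph over the interior of the projection of $K$. We treat the lower graph, given by a convex function $\varphi$. The upper graph is treated by reflection.

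By Alexandrov's theorem, $\varphi$ has a second order Taylor expansion almost everywhere. On the graph,
\[
 d\as_K=\mathfrak a(y)\,dy,\qquad \mathfrak a=(\det D^2\varphi)^{1/(d+1)}.
\]
The theorems of Lusin and Egorov give a compact set $G$, possibly empty, in the interior of the projection, carrying all but an arbitrarily small part of this measure. On $G$, the Hessian is continuous and positive definite, and the Taylor remainder is uniformly of smaller than second order. We identify $G$ with its graph.

For $y\in G$ and every $y'$ in the projection,
\begin{equation}\label{eq:growth}
 \varphi(y')-\varphi(y)-\nabla\varphi(y)\cdot(y'-y)\ge c_G|y'-y|^2.
\end{equation}
For nearby points this follows from the uniform expansion. For the others it follows from convexity and boundedness of the projection. In particular,
\begin{equation}\label{eq:separation}
 |\nabla\varphi(y)-\nabla\varphi(y')|\ge2c_G|y-y'|,\qquad y,y'\in G.
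\end{equation}

Put $\delta=(\omega/n)^{1/(d-1)}$, so that $|K_n|=\delta^{-(d+1)}$. Partition $\R^{d-1}$ into cubes of side $\sqrt\delta$. In each cube meeting $G$, choose $y_0\in G$ and put
\[
 \mathfrak a_0=\mathfrak a(y_0),\qquad \Gamma=\mathfrak a_0^{1/2}D^2\varphi(y_0)^{-1/2}.
\]
Then $\det\Gamma=1/\mathfrak a_0$. Take the lattice tiling by translates of $\delta\Gamma Q_{\bar L}$, and keep the tiles that lie in the cube and meet $G$. In each retained tile choose $y_i\in G$, and consider
\[
 (x,t)\longmapsto\big(y_i+\delta\Gamma x,\ \varphi(y_i)+\delta\nabla\varphi(y_i)\cdot\Gamma x+\delta^2\mathfrak a_0t\big).
\]
This map has determinant $\delta^{d+1}$. Followed by the dilation $K\to K_n$, it preserves volume.

Precompose it with a translation of $x$ in the coordinates $(x,u)$, of length $O(L)$, so that $Q_{\bar L}$ corresponds to the tile. Such a translation is affine in $(x,t)$ and preserves both $P$ and volume. By the uniform Taylor expansion and continuity of the Hessian, the lower boundary in the new coordinates converges to $u=0$, locally uniformly and uniformly in $i$. A further translation of $u$ by $o(1)$ makes $\psi_{n,i}\le0$ on $Q_{\bar L}$. This defines $\Psi_i$.

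Near $G$, the two boundary graphs are a positive distance apart. This gives (2), the second part of (3), and the disjointness of upper and lower cells. The first part of (3) follows from \eqref{eq:growth}.

The retained tiles have disjoint interiors and lie in a shrinking neighborhood of the compact set $G$. They cover $G$ up to measure $O(L\sqrt\delta)$. Each has volume $(\delta\bar L)^{d-1}/\mathfrak a_0$. The measures in (1) are therefore Riemann sums for $\mathfrak a\mathbf 1_G\,dy$, which proves (1).

For (4), let a nonvertical hyperplane have slope $\xi$ in the original coordinates. Its slope in cell $i$ is
\[
 a_i=(\delta\mathfrak a_0)^{-1}\Gamma\big(\xi-\nabla\varphi(y_i)\big)+O(L).
\]
For $R\ge1$, \eqref{eq:separation} shows that the points $y_i$ with $|a_i|\le RL$ form a set of diameter at most $C_G\delta RL$. Comparing the volumes of their tiles, there are at most $C_GR^{d-1}$ of them. Summation over dyadic $R$ proves (4).
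\end{proof}

\begin{thebibliography}{99}
\bibitem{Bach} F.~Bach, Breaking the curse of dimensionality with convex neural networks, \emph{J. Mach. Learn. Res.} 18 (2017), no.~19, 1--53.
\bibitem{BL} I.~B\'ar\'any and D.~G. Larman, Convex bodies, economic cap coverings, random polytopes, \emph{Mathematika} 35 (1988), 274--291.
\bibitem{Barron} A.~R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, \emph{IEEE Trans. Inform. Theory} 39 (1993), 930--945.
\bibitem{DNPS} R.~DeVore, R.~D. Nowak, R.~Parhi and J.~W. Siegel, Weighted variation spaces and approximation by shallow ReLU networks, \emph{Appl. Comput. Harmon. Anal.} 74 (2025), 101713.
\bibitem{GL} S.~Graf and H.~Luschgy, \emph{Foundations of Quantization for Probability Distributions}, Lecture Notes in Math. 1730, Springer, 2000.
\bibitem{Gruber} P.~M. Gruber, Asymptotic estimates for best and stepwise approximation of convex bodies II, \emph{Forum Math.} 5 (1993), 521--538.
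\bibitem{Hug} D.~Hug, Contributions to affine surface area, \emph{Manuscripta Math.} 91 (1996), 283--301.
\bibitem{LSZ} W.~Li, L.~Shi and H.~Zhou, Minimum-norm interpolation in weighted variation spaces: direct and inverse problems, arXiv:2611.01105, 2026.
\bibitem{Makovoz} Y.~Makovoz, Random approximants and neural networks, \emph{J. Approx. Theory} 85 (1996), 98--109.
\bibitem{Schneider} R.~Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed., Cambridge University Press, 2014.
\bibitem{Schutt} C.~Sch\"utt, Random polytopes and affine surface area, \emph{Math. Nachr.} 170 (1994), 227--249.
\bibitem{SW} C.~Sch\"utt and E.~Werner, The convex floating body, \emph{Math. Scand.} 66 (1990), 275--290.
\bibitem{Siegel} J.~W. Siegel, Optimal approximation of zonoids and uniform approximation by shallow neural networks, arXiv:2307.15285.
\bibitem{SX} J.~W. Siegel and J.~Xu, Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks, \emph{Found. Comput. Math.} 24 (2024), 481--537.
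\bibitem{Starr} R.~M. Starr, Quasi-equilibria in markets with non-convex preferences, \emph{Econometrica} 37 (1969), 25--38.
\bibitem{YS} J.-Q. Yang and L.~Shi, Boundary geometry determines optimal shallow ReLU approximation under weighted coefficient constraints, arXiv:2610.36854, 2026.
\bibitem{Zador} P.~L. Zador, Asymptotic quantization error of continuous signals and the quantization dimension, \emph{IEEE Trans. Inform. Theory} 28 (1982), 139--149.
\end{thebibliography}

\end{document}
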